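# STEIN'S PHENOMENON AND THE EFFECTIVE DIMENSION OF AN AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

Consider $n\ge p+2$ observations from a Gaussian autoregression of order $p$ with unrestricted coefficients, known innovation variance and zero initial values. We prove that least squares is admissible under quadratic loss if and only if $n\ge p(p+7)/2$. More generally, suppose that independent series of this kind and independent normal means are estimated together. Each series then counts as $p(p+1)/(n-3p)$ normal means, or as infinitely many if $n\le 3p$, and least squares is inadmissible exactly when the total exceeds 2.

*AMS subject classifications.* Primary 62C15, 62M10.

*Key words and phrases.* Admissibility, autoregression, explosive root, integration by parts, least squares, quadratic loss.

---

The usual estimator of $d$ normal means is admissible under quadratic loss when $d\le2$ and inadmissible when $d\ge3$ [Stein (1956)]. In shift models this boundary is very stable. Under moment conditions it persists for general error distributions [Stein (1959), James and Stein (1961), Brown (1966)]. Evans and Stark (1996) studied errors distributed as a stopped Brownian motion, differentiating Girsanov's formula to find a substitute for Stein's lemma. Brown (1971) explained the boundary in the normal case by the recurrence of a diffusion. Eaton (1992, 2001) showed that recurrence of a Markov chain is sufficient for admissibility in general models.

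Stopped Brownian motions also arise when the information in an experiment is random. The standard example is the autoregression
$$y_t=\theta_1y_{t-1}+\cdots+\theta_py_{t-p}+\varepsilon_t,\qquad 1\le t\le n,\tag{1}$$
where $\theta\in\mathbf R^p$, the $\varepsilon_t$ are independent standard normal variables and $y_t=0$ for $t\le0$. With $x_t=(y_{t-1},\dots,y_{t-p})^\top$ and $\Lambda=\sum_t x_tx_t^\top$, the least squares estimator is $\hat\theta=\Lambda^{-1}\sum_t x_ty_t$. It is also the maximum likelihood estimator and the posterior mean for the flat prior [cf. Sims and Uhlig (1991)]. For $p=1$ its error can be represented as $B_\Lambda/\Lambda$, where $B$ is a Brownian motion and $\Lambda$ is a stopping time. Hansen (2014) found numerically that shrinkage improves on it in an asymptotic model near a unit root, but we know of no exact admissibility criterion for it in the literature.

The following result supplies one. It contains Stein's theorem as the case $k=0$, and it shows that the quantity to be compared with 2 is a fractional dimension that depends on the sample sizes.

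**THEOREM.** *Suppose that we observe, independently, $d$ normal variables with unknown means and unit variances, and $k$ series of the form* (1), *where $d+k\ge1$. The $i$th series has order $p_i\ge 1$, length $n_i\ge p_i+2$ and its own unrestricted coefficients. Let $\theta$ be the vector of all the parameters, $\hat\theta$ its least squares estimator and the loss squared Euclidean distance. Put*
$$D=d+\sum_{i=1}^k\frac{p_i(p_i+1)}{(n_i-3p_i)_+}\in(0,\infty].$$

(i) *If $D\le2$, then $\hat\theta$ is admissible.*

(ii) *If $D>2$, then $\hat\theta$ is inadmissible. Moreover, a single estimator has strictly smaller risk at every $\theta$ at which $\hat\theta$ has finite risk.*

*In particular, for one series, $\hat\theta$ is admissible if and only if $n\ge p(p+7)/2$.*

**PROOF.** Call each series, and each normal variable, a *block*. Assign to a series the exponents
$$\alpha=p(p+1)/2,\qquad \nu=n-3p,$$
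and to a normal block $\alpha=1$, $\nu=2$ and $\Lambda=1$. Then $D=2\sum_i\alpha_i/(\nu_i)_+$, the sum being over all blocks.

Informally, the coefficient vectors with characteristic roots of size at most $\rho$ fill a volume of order $\rho^\alpha$. With probability of order $\rho^{p-n}$, the innovations almost fail to excite a root of size $\rho$, and the error in $\theta_p$ is then of order $\rho^p$. These events contribute $\rho^{-\nu}$ to the risk. In (i) we show that nothing else matters more, and in (ii) we use them to improve on $\hat\theta$.

We write $\lesssim$ for inequality up to a constant factor and $\langle\theta\rangle=(1+\|\theta\|^2)^{1/2}$. The norm of a polynomial is that of its coefficient vector. For a statistic $g$, put $\Gamma_g(\theta)=\mathbf E_\theta[g\cdot(\theta-\hat\theta)]$. When the risk of $\hat\theta$ and $\mathbf E_\theta\|g\|^2$ are finite,
$$\mathbf E_\theta\|\hat\theta+g-\theta\|^2-\mathbf E_\theta\|\hat\theta-\theta\|^2=\mathbf E_\theta\|g\|^2-2\Gamma_g(\theta).\tag{2}$$
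The density $P_\theta(y)$ of the data is proportional, as a function of $\theta$, to the $N(\hat\theta,\Lambda^{-1})$ density, with $\Lambda$ block diagonal. Hence, for $G$ of polynomial growth, we have the integration by parts formula
$$\Gamma_{\Lambda G}(\theta)=-\int G(y)\cdot\nabla_\theta P_\theta(y)\,dy=-\operatorname{div}\mathbf E_\theta[G].\tag{3}$$

Both parts use an algebraic relation between two explanations of the same series. Fix the data of one series and a scale $\rho\ge1$, and put $m=n-p+1\ge3$. For any $\theta\in\mathbf R^p$, define the residuals $\varepsilon_t=y_t-\theta\cdot x_t$, the vector $v=(\varepsilon_m,\dots,\varepsilon_n)$ of the last $p$ residuals and the polynomials
$$a(z)=z^p-\sum_{j=1}^p\theta_j\rho^{-j}z^{p-j},\qquad e(z)=z^{p-1}\sum_{t=1}^n\varepsilon_t(\rho z)^{m-t}.$$
Primes, tildes and hats mark the same objects for other parameter values.

Define $Y$ like $e$, with $y_t$ in place of $\varepsilon_t$. Then $aY-z^pe$ and $a'Y-z^pe'$ have degree less than $p$. Eliminating $Y$ shows that
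$$R:=a'e-ae'\quad\text{has degree less than }p.\tag{4}$$
Comparing coefficients in (4) gives
$$a'(0)\varepsilon_t-a(0)\varepsilon'_t=O\big(\rho^{-1}(\|a'\|\|\varepsilon\|+\|a\|\|\varepsilon'\|)\big),\qquad t<m,\tag{5}$$
$$R(z)=\big(a'(0)\varepsilon_m-a(0)\varepsilon'_m\big)z^{p-1}+O\big(\rho^{-1}(\|a'\|\|v\|+\|a\|\|v'\|)\big),\tag{6}$$
where the error in (6) refers to the coefficients.

**(i)** We use the method of Blyth (1951), with a quadratic form of the kind introduced by Eaton (1992, 2001). Let $\mathbf M$ be the $\sigma$-finite measure under which $\theta$ has Lebesgue measure, $y$ has density $P_\theta$ and $\theta'=\hat\theta+\Lambda^{-1/2}\eta$, with $\eta$ an independent standard normal vector. Given $y$, the vectors $\theta$ and $\theta'$ are independent and $N(\hat\theta,\Lambda^{-1})$. In particular, $\mathbf M$ is symmetric in them.

The hypothesis implies that $\nu\ge\alpha$ in every block. We shall find, for each block and each $\rho\ge1$, a compactly supported function $u_\rho$ with values in $[0,1]$ such that $u_\rho\to1$ pointwise as $\rho\to\infty$ and
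$$\int u_\rho^2\,d\theta\lesssim\rho^\alpha,\qquad \int\|\theta-\theta'\|^2\big(u_\rho(\theta)-u_\rho(\theta')\big)^2\,d\mathbf M\lesssim\rho^{\alpha-\nu}.\tag{7}$$
For a normal block, $u_\rho=(1-|\theta|/\rho)_+$ will do. The first two steps treat a series.

*Step 1: Power sums of the roots rarely change.* Let $s_t(a)$ be the sum of the $t$th powers of the roots of $a$, and put $\Phi=(s_{2n},\dots,s_{2n+p-1})$. Let $H_\rho$ be the event that all roots of $a$ and $a'$ lie in the closed unit disc, and let $K=1+\|\varepsilon\|+\|\varepsilon'\|$. We claim that
$$\int_{H_\rho}K\,\|\Phi(a)-\Phi(a')\|^2\,d\mathbf M\lesssim\rho^{\alpha+p-n}.\tag{8}$$

Expand $a'/a=\sum_{t\ge0}c_tz^{-t}$ and $a/a'=\sum_{t\ge0}c'_tz^{-t}$ at infinity. Each coefficient is bounded on $H_\rho$. Logarithmic differentiation gives
$$s_t(a)-s_t(a')=\sum_{j=1}^t j\,c_jc'_{t-j}.$$
When $t\ge2n$, each term has $j\ge n$ or $t-j\ge n$. By symmetry, it therefore suffices to bound $\int_{H_\rho}Kc_t^2\,d\mathbf M$ for each fixed $t\ge n$.

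Put $b=\rho^{p-n}$ and write
$$e(z)=b^{-1}z^{n-1}(\varepsilon_1+\psi(z)),\qquad \psi(z)=\sum_{j=2}^n\varepsilon_j(\rho z)^{1-j}.$$
Almost everywhere, the zeros $\zeta$ of $e$ are simple, nonzero and distinct from those of $a$. Now $c_t$ is the sum of the residues of $z^{t-1}a'/a$ at the zeros of $a$. By (4), these are also the residues of $z^{t-1}R/(ae)$ there. By (6), $\|R\|\lesssim K$.

Choose a circle about 0, of radius between 2 and 3, at distance at least $1/(2n)$ from every $\zeta$. On this circle $|a|\ge1$ and $|e|\gtrsim|\varepsilon_1|/b$. Writing $\dot\psi=d\psi/dz$ and using $t\ge n$, we obtain from the residue theorem
$$|c_t|\lesssim Kb\bigg(\frac1{|\varepsilon_1|}+\sum_{|\zeta|\le3}\frac1{|a(\zeta)\dot\psi(\zeta)|}\bigg).$$
Since $\|\varepsilon'\|^2=\|\hat\varepsilon\|^2+\|\eta\|^2$, we have $K\le K_*:=1+2\|\varepsilon\|+\|\eta\|$. As $c_t$ is bounded,
$$Kc_t^2\lesssim K_*^3\bigg[\Big(1\wedge\frac{b^2}{\varepsilon_1^2}\Big)+\sum_{|\zeta|\le3}\Big(1\wedge\frac{b^2}{|a(\zeta)\dot\psi(\zeta)|^2}\Big)\bigg].\tag{9}$$

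Under $\mathbf M$, the triple $(\theta,\varepsilon,\eta)$ has the product of Lebesgue measure and standard normal laws. Also $d\theta=\rho^\alpha da$, and $a$ ranges over a bounded set. The product of $K_*^3$ and the density of $\varepsilon_1$ is bounded by a function of $(\varepsilon_2,\dots,\varepsilon_n,\eta)$ with finite mean. It is thus enough to show that the bracket in (9) has integral $O(b)$ with respect to $da\,d\varepsilon_1$, uniformly in $\psi$.

For complex $z_0$ and $c>0$,
$$\int_{\mathbf R}\Big(1\wedge \frac{c^2}{|x+z_0|^2}\Big)\,dx\le4c.$$
Applied to $\varepsilon_1$, this disposes of the first term. Applied to the constant coefficient of $a$, it bounds the integral of the second term by a multiple of
$$b\int_{\mathbf R}\sum_{|\zeta|\le3}|\dot\psi(\zeta)|^{-1}\,d\varepsilon_1.$$
As $\varepsilon_1$ varies, the zeros move at speed $|\dot\psi(\zeta)|^{-1}$ and trace the curve $\operatorname{Im}\psi=0$ once. The last integral is therefore the length of this curve in the disc of radius 3. The curve is contained in a real algebraic curve of degree at most $2n$, so almost every line meets it at most $2n$ times. By the Cauchy–Crofton formula, its length is bounded in terms of $n$ alone. This proves (8).

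*Step 2: Proof of* (7). A Vandermonde determinant shows that $\Phi(a)=0$ only if all roots of $a$ vanish. By compactness and homogeneity, there is $\kappa>0$ such that $\|\Phi(a)\|\ge\kappa$ whenever $a$ has a root of modulus at least $1/2$. Put
$$u_\rho(\theta)=(1-\|\Phi(a)\|/\kappa)_+.$$
Only the second bound in (7) needs proof.

Fix a large integer $j_0$. On $H_{2^{j_0}\rho}$ we have $\|\theta-\theta'\|\lesssim\rho^p$. By (8) at scale $2^{j_0}\rho$, this event contributes $O(\rho^{\alpha-\nu})$.

For $j>j_0$, put $\tau=2^{-j}$ and $\rho_j=2^j\rho$, and form $a$ and $a'$ at scale $\rho_j$. Let $A$ be the event that the largest modulus of a root of $a$ lies in $(1/2,1]$, and let $B_s$ be the event $\|a'-z^p\|\le s$. Up to interchanging $\theta$ and $\theta'$, the rest of the integral is carried by the events $A\cap B_{C\tau}$, $j>j_0$, for some constant $C$.

For a small fixed $s_0$, we have $A\cap B_{s_0}\subset H_{\rho_j}$, and $\|\Phi(a)-\Phi(a')\|\ge\kappa/2$ on this event. Hence $\|a-a'\|\gtrsim1$ there, and
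$$\int_{A\cap B_{s_0}}K\,d\mathbf M\lesssim\rho_j^{\alpha+p-n}.$$
Let $\sigma(y)^2$ be the largest eigenvalue of the conditional covariance of $a'$ given $y$. If $\sigma<\sqrt\tau$, then on $A\cap B_{s_0}$,
$$K\ge\|\varepsilon-\varepsilon'\|=\|\Lambda^{1/2}(\theta-\theta')\|\ge\|a-a'\|/\sigma\gtrsim\tau^{-1/2}.$$

If $\sigma\ge\sqrt\tau$, translate the ball defining $B_{C\tau}$ by $\pm s$ along the corresponding eigenvector, where $s\le\sqrt\tau$. The conditional probabilities of the two translates sum to at least $2e^{-1/2}$ times that of the ball. The ball defining $B_{s_0}$ contains $\gtrsim\tau^{-1/2}$ disjoint pairs of such translates. Thus
$$\mathbf M(B_{C\tau}\mid y)\lesssim\sqrt\tau\,\mathbf M(B_{s_0}\mid y).$$

Since $a$ and $a'$ are conditionally independent, the two cases together give $\mathbf M(A\cap B_{C\tau})\lesssim\sqrt\tau\,\rho_j^{\alpha+p-n}$. The contribution to (7) is $O(2^{-j/2}\rho_j^{\alpha-\nu})$. As $\alpha\le\nu$, summing over $j$ proves (7).

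*Step 3: Conclusion.* Return to the full model, with $\theta^{(i)}$ denoting the $i$th block. For $T\ge1$, put $\rho_i=T^{1/\nu_i}$ and $U_T(\theta)=\prod_iu_{\rho_i}(\theta^{(i)})$. Let $\theta^{[i]}$ be $\theta$ with its $i$th block replaced by that of $\theta'$. Let $Z_T$ be the vector with blocks
$$(\theta^{(i)}-\theta'^{(i)})\big(U_T(\theta)-U_T(\theta^{[i]})\big).$$
By (7), $\int\|Z_T\|^2d\mathbf M\lesssim T^{D/2-1}\le1$. As $U_T$ has compact support, it follows that $(\theta-\theta')U_T(\theta)\in L^2(\mathbf M)$. By Jensen's inequality, the risk of $\hat\theta$ is integrable against $U_T^2$.

Suppose that the risk of $\hat\theta+g$ nowhere exceeds that of $\hat\theta$. Then $gU_T\in L^2(\mathbf M)$, and (2) gives
$$\int\|g\|^2U_T^2\,d\mathbf M\le2\int g\cdot(\theta-\theta')\,U_T^2\,d\mathbf M=2\int U_T\,g\cdot Z_T\,d\mathbf M,\tag{10}$$
where $U_T=U_T(\theta)$. The equality holds because $(\theta^{(i)}-\theta'^{(i)})U_T(\theta)U_T(\theta^{[i]})$ changes sign when the two $i$th blocks are exchanged.

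The Cauchy–Schwarz inequality and Fatou's lemma now show that $g\in L^2(\mathbf M)$. Hence $gU_T\to g$ in $L^2(\mathbf M)$. The functions $Z_T$ are bounded in $L^2(\mathbf M)$ and tend to 0 pointwise, so they tend to 0 weakly. By (10), $g=0$ for Lebesgue almost every $y$. The two estimators thus have the same risk at every $\theta$.

**(ii)** If the risk of $\hat\theta$ is infinite everywhere, any constant dominates it. It therefore suffices to prove the second assertion. We construct three corrections to $\hat\theta$. The first produces a gain with infinite integral, apart from a rapidly decreasing error. The second confines the error to a compact set, and the third moves some of the gain onto that set.

Choose $\gamma_i>0$ such that $\gamma_i\nu_i<\sum_j\gamma_j\alpha_j$ for every block $i$. If all $\nu_i>0$, take $\gamma_i=1/\nu_i$. Otherwise take $\gamma_i$ large in one block with $\nu_i\le0$, and equal to 1 in the others. Then choose $\delta>0$ such that, for all $i$,
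$$\gamma_i\nu_i+5\delta\le\sum_j\gamma_j\alpha_j,\qquad 10\delta\le\gamma_i.\tag{11}$$
For large $T$, put $\rho_i=T^{\gamma_i}$ and $\lambda=T^\delta$.

The construction involves a large integer $L$, on which constants may depend. Call a function of $(T,\theta)$ *negligible* if, for any prescribed $N$, it is $O(T^{-N}\langle\theta\rangle^{-N})$ once $L$ is large enough.

*Step 1: Two statistics for one block.* Consider a series, omit the block index and note that $\rho\ge\lambda^{10}$. Put
$$w(r)=\prod_{j=1}^p\big(1-(r_j-3j)^2\big)_+^L,\qquad\Delta(r)=\prod_{i<j}|r_i-r_j|.$$
If $a$ has real roots $r_1<\dots<r_p$, let $f_\rho(\theta)=\rho^{-\alpha}w(r)/\Delta(r)$. Otherwise let $f_\rho(\theta)=0$. Since $\Delta$ is the Jacobian of the map from roots to coefficients, $\int f_\rho\,d\theta$ is a positive constant. For fixed $\theta$, the vector $r$ is proportional to $1/\rho$, and so
$$-\rho\,\partial_\rho f_\rho=\rho^{-\alpha}\Delta^{-1}\sum_q\partial_q(r_qw).\tag{12}$$

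We shall construct statistics $g$ and $h$, with $0\le h\lesssim\rho^{-\alpha}$, such that as $T\to\infty$, uniformly in $\theta$ and up to negligible terms,
$$\begin{gathered}\Gamma_g=-\rho\,\partial_\rho f_\rho+o(f_\rho),\qquad \mathbf E_\theta\|g\|^2\lesssim\rho^{\nu-\alpha}\lambda^3f_\rho,\\ \mathbf E_\theta[h]=(1+O(\lambda^{-1}))f_\rho,\qquad|\rho\,\partial_\rho f_\rho|\lesssim\lambda^{2/3}f_\rho.\end{gathered}\tag{13}$$

Let $W(r)$ be the largest modulus of $w$ and its first two derivatives within distance $\lambda^{-1/2}$ of $r$. If $r$ is at distance at least $\lambda^{-1/3}$ from $\{w=0\}$, then $W\lesssim\lambda^{2/3}w$. Otherwise $W\lesssim\lambda^{-(L-2)/3}$. Also $W$ vanishes unless $\|\theta\|\lesssim\rho^p$. Thus
$$W\lesssim\lambda^{2/3}w+\text{a negligible term},\tag{14}$$
which gives the last bound in (13).

Let $\tilde\theta$ be the parameter value whose last $p$ residuals vanish, as in Prony's method. It exists and is unique almost surely, because the determinant of $x_m,\dots,x_n$ is a nonzero polynomial in $y$. When $a$ has distinct positive roots, put $Q_j(z)=a(z)/(z-r_j)$ and
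$$\beta_j=\frac{Q_j(r_j)\,e(r_j)}{Q_j(0)\,r_j^{p-1}}=\frac{Q_j(r_j)}{Q_j(0)}\sum_{t=1}^n\varepsilon_t(\rho r_j)^{m-t}.\tag{15}$$
This measures the excitation of the $j$th root. The quantities $\tilde r_j$ and $\tilde\beta_j$ are statistics.

Let $\chi$ be a smooth probability density supported on $[1,2]$, and put
$$\varphi_q(r)=\sqrt{2\pi}\;r_q^{m-1}\,w(r)\,\frac{|Q_q(r_q)|}{|Q_q(0)|\,\Delta(r)}.$$
The final fraction does not depend on $r_q$. Let the first $p-1$ coordinates of $g$ be zero, and let
$$g_p=-\frac{\rho^{n-p-\alpha}}{\lambda\,\tilde\theta_p}\sum_{q=1}^p\tilde\beta_q^2\,\chi(\tilde\beta_q/\lambda)\,\varphi_q(\tilde r)\,\mathbf 1\{|\tilde\beta_j|\ge\lambda^5\text{ for all }j\ne q\},\tag{16}$$
$$h=f_\rho(\tilde\theta)\,\mathbf 1\{|\tilde\beta_j|\ge\lambda^5\text{ for all }j\}.$$
Both statistics are taken to be zero unless $f_\rho(\tilde\theta)>0$.

*Step 2: Comparison of $\theta$, $\tilde\theta$ and $\hat\theta$.* Call a parameter value *regular* if its roots are real, with $|r_j-3j|\le4/3$ and $|\beta_j|\ge\lambda/3$ for all $j$. For any $\theta$, (4) and (6) give
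$$\tilde ae-a\tilde e=R,\qquad R(z)=\tilde a(0)\varepsilon_mz^{p-1}+O(\|\tilde a\|\|v\|/\rho).\tag{17}$$
If $\tilde\theta$ is regular, then $a(\tilde r_j)=-R(\tilde r_j)/\tilde e(\tilde r_j)$. Lagrange interpolation yields
$$\|a-\tilde a\|\lesssim\|v\|/\lambda\qquad\text{for every }\theta.\tag{18}$$

Put $\ell=\log\rho$, and assume for the rest of this step that $\|\varepsilon\|\le\ell$. If $\theta$ is regular, interpolation at the $r_j$ gives $\|a-\tilde a\|\lesssim\|\tilde a\|\ell/\lambda$. Thus, if either $\theta$ or $\tilde\theta$ is regular, then $\|a-\tilde a\|\lesssim\ell/\lambda$. Both polynomials then have real simple roots, and $\tilde r-r=O(\ell/\lambda)$.

In either case, divide (17) by $z^{p-1}$ and evaluate at $r_j$ and $\tilde r_j$:
$$(r_j-\tilde r_j)\beta_jQ_j(0)\frac{\tilde Q_j(r_j)}{Q_j(r_j)}=\frac{R(r_j)}{r_j^{p-1}},\qquad (r_j-\tilde r_j)\tilde\beta_j\tilde Q_j(0)\frac{Q_j(\tilde r_j)}{\tilde Q_j(\tilde r_j)}=\frac{R(\tilde r_j)}{\tilde r_j^{p-1}}.$$
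Since $a(0)=-r_jQ_j(0)$, the first equation gives
$$\tilde r_j-r_j=\frac{r_j\varepsilon_m+O(\ell^2/\lambda)}{\beta_j}.\tag{19}$$
Near the roots, $R(z)/z^{p-1}$ has derivative $O(\ell/\rho)$. Subtract the two equations and divide by $r_j-\tilde r_j$, or differentiate (17) if these roots coincide. This gives
$$\tilde\beta_j=\beta_j\big(1+O(\|\tilde Q_j-Q_j\|)\big)+O(\ell/\rho).\tag{20}$$
In particular, $\tilde\beta_j/\beta_j=1+o(1)$.

It follows that $g$ and $h$ vanish unless $a$ has real roots with $|r_j-3j|\le5/4$, which we now assume. It also follows that the $q$th summand in (16) vanishes outside the event
$$A_q=\{\|\varepsilon\|\le\ell,\ \ \lambda/2\le\beta_q\le4\lambda,\ \ |\beta_j|\ge\lambda^5/2\text{ for all }j\ne q\}.$$
On $A_q$, both $\theta$ and $\tilde\theta$ are regular. Write $\beta=\beta_q$. By (19), $\tilde r_j-r_j=O(\ell\lambda^{-5})$ for $j\ne q$. Hence (20) gives $\tilde\beta_q/\beta=1+O(\ell\lambda^{-5})$. We claim that, on $A_q$,
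$$\frac{\hat\theta_p-\theta_p}{\tilde\theta_p}=\frac{\varepsilon_m}\beta-\frac S{\beta^2}+O\Big(\frac{\ell^3}{\lambda^3}\Big),\qquad S=\sum_{t<m}\varepsilon_t^2.\tag{21}$$

To see this, parametrize $\theta'\in\mathbf R^p$ affinely by its last $p$ residuals $v'$. Evaluate
$$\frac{a'(z)}{\tilde a(z)}=1+\sum_j\frac{a'(\tilde r_j)}{\tilde Q_j(\tilde r_j)(z-\tilde r_j)}$$
at $z=0$, and use (17) with $\theta'$ in place of $\theta$. The result is
$$\frac{\theta'_p}{\tilde\theta_p}=1-\sum_j\frac{v'_1+O(\|v'\|/\rho)}{\tilde\beta_j}=1-\frac{v'_1}{\beta}+O(\lambda^{-5}\|v'\|).\tag{22}$$

Regard $\tilde\varepsilon$ as a vector in $\mathbf R^{m-1}$. By (5), $\|\tilde\varepsilon\|\lesssim\ell$ and $\|\tilde\varepsilon\|^2=S+O(\ell^3/\lambda)$. The first $m-1$ residuals of $\theta'$ have the form $\tilde\varepsilon+Bv'$ for a matrix $B$. When $\|v'\|\le1$, (5) shows that they equal $(\theta'_p/\tilde\theta_p)\tilde\varepsilon+O(\ell/\rho)$. By (22) and linearity,
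$$Bv'=-v'_1\tilde\varepsilon/\beta+O(\ell\lambda^{-5}\|v'\|)\qquad\text{for all }v'.$$
Least squares minimizes $\|\tilde\varepsilon+Bv'\|^2+\|v'\|^2$, so
$$\hat v=-(I+B^\top B)^{-1}B^\top\tilde\varepsilon=(S/\beta,0,\dots,0)+O(\ell^3/\lambda^2).$$
Applying (22) to $\hat v$ and to $v$, and subtracting, proves (21).

*Step 3: Proof of* (13). If $g$ or $h$ is nonzero, then $\tilde\theta$ is regular. By (18) and $\|\hat\varepsilon\|\le\|\varepsilon\|$, we then have $\langle\theta\rangle+\|\hat\theta\|\lesssim\rho^p(1+\|\varepsilon\|)$. Both statistics are bounded by a power of $\rho$, and the probability that $\|\varepsilon\|>\ell$ decreases faster than every power of $\rho$. That event therefore makes a negligible contribution to each expectation in (13).

We may thus work in the setting of Step 2. Apart from its indicator, the $q$th summand of $g\cdot(\theta-\hat\theta)$ on $A_q$ is, by (19), (21) and Taylor's formula,
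$$\frac{\rho^{n-p-\alpha}}\lambda\Big\{\chi(\beta/\lambda)\big[\beta\varepsilon_m\varphi_q+\varepsilon_m^2r_q\partial_q\varphi_q-S\varphi_q\big]+O(\ell^3W/\lambda)\Big\},\tag{23}$$
with all functions evaluated at $r$.

Use (15) to replace the variable $\varepsilon_1$ by $\beta$. If $|\beta|\le4\lambda$ and $\|(\varepsilon_2,\dots,\varepsilon_n)\|\le\ell$, then $\varepsilon_1=O(\ell/\rho)$, because $m\ge3$. On this set, the joint density of $(\beta,\varepsilon_2,\dots,\varepsilon_n)$ is the standard normal density of $(\varepsilon_2,\dots,\varepsilon_n)$ multiplied by
$$J\,(1+O(\ell^2/\rho^2)),\qquad J=\frac{|Q_q(0)|}{\sqrt{2\pi}\,|Q_q(r_q)|}\,(\rho r_q)^{1-m}.$$

For fixed $\beta,\varepsilon_3,\dots,\varepsilon_n$, each $\beta_j$ with $j\ne q$ is an affine function of $\varepsilon_2$. Its slope has order $\rho^{m-2}|r_j^{-1}-r_q^{-1}|\gtrsim\lambda^{10}$. Hence, for each $\beta\in[\lambda/2,4\lambda]$, the event $A_q$ occurs and the indicator in (16) equals 1, except on a set of $(\varepsilon_2,\dots,\varepsilon_n)$ of normal measure $O(\lambda^{-5})$. By the Cauchy–Schwarz inequality, the effect of this set is absorbed in the error term of (23).

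Under the normal law, $\varepsilon_m$, $\varepsilon_m^2$ and $S-\varepsilon_1^2$ have means $0$, $1$ and $m-2$. The $q$th summand therefore contributes
$$\rho^{n-p-\alpha}J\big\{r_q\partial_q\varphi_q-(m-2)\varphi_q+O(\ell^3W/\lambda)\big\}=\rho^{-\alpha}\big\{\Delta^{-1}\partial_q(r_qw)+O(\ell^3W/\lambda)\big\}.$$
With (12) and (14), this proves the first estimate in (13).

On $A_q$, the $q$th summand of $g$ is $O\big(\rho^{n-2p-\alpha}\lambda(w+\ell W/\lambda)\big)$, and $A_q$ has probability $O(\lambda\rho^{p-n})$. As $w$ is bounded, this gives the second estimate.

Finally, each $\beta_j$ is normal with standard deviation of order $\rho^{m-1}$. By (20), the indicator in $h$ equals 1 with probability $1-O(\lambda^{-5})$. When it does and $\|\varepsilon\|\le\ell$, (19) gives $f_\rho(\tilde\theta)=f_\rho(\theta)+O(\rho^{-\alpha}\ell\lambda^{-5}W)$. With (14), this gives the third estimate.

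For a normal block, take $w$ as for $p=1$, and put $f_\rho(\theta)=\rho^{-1}w(\theta/\rho)$, $h=f_\rho(\hat\theta)$ and $g=-\hat\theta f_\rho(\hat\theta)$. Then (13) follows from (3) and (14), since $|\hat\theta-\theta|>\ell$ contributes negligibly.

*Step 4: The first correction.* In the full model, put $F_T(\theta)=\prod_if_{\rho_i}(\theta^{(i)})$. Let $G_T$ have $i$th block $\gamma_ig^{(i)}\prod_{j\ne i}h^{(j)}$. By independence, (11) and (13), up to negligible terms,
$$\Gamma_{G_T}=-T\partial_TF_T+o(F_T),\qquad\mathbf E_\theta\|G_T\|^2\lesssim T^{-2\delta}F_T.$$
Put
$$g_1=\int_{T_0}^\infty T^{\delta-1}G_T\,dT,\qquad\Omega_1=\int_{T_0}^\infty T^{\delta-1}F_T\,dT.$$
For fixed data, and locally uniformly in $\theta$, the integrands vanish for large $T$. The function $\Omega_1$ is continuous and nonnegative, and $\int\Omega_1\,d\theta=\infty$.

Integration by parts and the Cauchy–Schwarz inequality give
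$$-\int_{T_0}^\infty T^\delta\partial_TF_T\,dT\ge\delta\Omega_1,\qquad\|g_1\|^2\lesssim\int_{T_0}^\infty T^{3\delta-1}\|G_T\|^2\,dT.$$
Fix $N=4d+\sum_{i=1}^k(n_i+2)$, and take first $L$ and then $T_0$ large. Wherever $\hat\theta$ has finite risk, Fubini's theorem yields
$$\Gamma_{g_1}\ge\tfrac12\delta\Omega_1-C\langle\theta\rangle^{-N},\qquad\mathbf E_\theta\|g_1\|^2\lesssim\Omega_1+\langle\theta\rangle^{-N}.\tag{24}$$

*Step 5: The second correction.* We next find, in each block, statistics $g^\circ$ and $h^\circ\in[0,1]$ such that, with $\omega(\theta)=\mathbf E_\theta[h^\circ]$ and some $c>0$,
$$\Gamma_{g^\circ}\ge(c\langle\theta\rangle-C)\,\omega,\qquad\mathbf E_\theta\|g^\circ\|^2\lesssim\langle\theta\rangle\,\omega.\tag{25}$$
For a normal block, $g^\circ=\hat\theta\langle\hat\theta\rangle^{-3}$ and $h^\circ=\langle\hat\theta\rangle^{-4}$ will do, by (3). Here $\omega$ has order $\langle\theta\rangle^{-4}$.

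For a series, let $V$ be the event that $|y_t|<\tau y_1$ for $2\le t\le n-1$, where $\tau>0$ is small. Put
$$g^\circ=\Lambda x_ny_n\mathbf 1_V,\qquad h^\circ=(1\wedge y_1^3)\mathbf 1_V.$$
On $V$, write $(y_1,\dots,y_{n-1})=s(1,\tau\zeta)$ with $s>0$ and $\zeta\in(-1,1)^{n-2}$. Since $n\ge p+2$, we have $x_n=s\tau\xi$, where $\xi$ consists of $p$ coordinates of $\zeta$. Also $\sum_{t<n}\varepsilon_t^2=s^2E_\zeta(\theta)$, where $E_\zeta$ is a quadratic polynomial whose coefficients are within $O(\tau)$ of those of $\langle\theta\rangle^2$.

Integrating over $y_n$ and $s$ gives, with $c_\tau>0$,
$$\mathbf E_\theta[x_ny_n\mathbf 1_V]=c_\tau\int\xi\xi^\top\theta\,E_\zeta(\theta)^{-(n+1)/2}\,d\zeta.$$
The matrix $\int\xi\xi^\top d\zeta$ is a positive multiple of the identity. By (3), $\Gamma_{g^\circ}$ is therefore a positive multiple of
$$\langle\theta\rangle^{-n-1}\Big((n+1)\frac{\|\theta\|^2}{\langle\theta\rangle^2}-p+O(\tau)\Big).$$
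The same substitution shows that $\omega$ has order $\langle\theta\rangle^{-n-2}$ and that $\mathbf E_\theta\|g^\circ\|^2\lesssim\langle\theta\rangle^{-n-5}$. Thus (25) holds for small fixed $\tau$.

Let $g_2$ have $i$th block $g^{\circ(i)}\prod_{j\ne i}h^{\circ(j)}$, and put $\Omega_2=\langle\theta\rangle\prod_i\omega_i(\theta^{(i)})$. By (25), there is a ball $\mathcal B$ such that
$$\Gamma_{g_2}\ge c\,\Omega_2-C\mathbf 1_{\mathcal B},\qquad\mathbf E_\theta\|g_2\|^2\lesssim\Omega_2,\qquad\Omega_2\gtrsim\langle\theta\rangle^{-N}.$$
With (24), this gives constants $C_1$ and $C_2$ such that
$$\Gamma_{g_1+C_1g_2}\ge\tfrac12\delta\Omega_1+2\Omega_2-C_2\mathbf 1_{\mathcal B}.\tag{26}$$

*Step 6: The third correction.* Let $\mathcal G$ be the linear space of statistics $\Lambda G$, where $G$ is bounded and supported on a compact set on which $\Lambda$ is nonsingular. For $g\in\mathcal G$, both $\Gamma_g$ and $\mathbf E_\theta\|g\|^2$ have Gaussian decay in $\theta$. We claim that every continuous, compactly supported $F$ with $\int F=0$ is a limit of functions $\Gamma_g$, $g\in\mathcal G$, in the norm $\sup_\theta\langle\theta\rangle^N|\cdot|$.

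Let $\mu$ be a signed measure with $\int\langle\theta\rangle^{-N}d|\mu|<\infty$ that annihilates all these functions. By the Hahn–Banach theorem, it suffices to show that $\mu$ is a multiple of Lebesgue measure. By (3) and continuity,
$$\int\nabla_\theta P_\theta(y)\,\mu(d\theta)=0\quad\text{whenever }\Lambda(y)\text{ is nonsingular}.$$

In each series, set $y_1=1$, $x_n=\tau\xi$ for an arbitrary $\xi\in\mathbf R^p$, and all other $y_t$ with $t<n$ equal to 0. Integrate against $e^{\mathrm iy_n/\tau}\,dy_n$. This replaces the likelihood of that series by a nonzero constant multiple of
$$\exp\Big(-\tfrac12\sum_{t<n}\varepsilon_t^2+\mathrm i\,\xi\cdot\theta\Big).$$
As $\tau\to0$, this function converges to $\exp(-\frac12\langle\theta\rangle^2+\mathrm i\,\xi\cdot\theta)$, together with its gradient and under a common Gaussian bound. In a normal block, integration against $e^{-y^2/2+2\mathrm i\xi y}\,dy$ produces a nonzero multiple of $e^{-\theta^2/4+\mathrm i\xi\theta}$.

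Hence the product of the distribution $\nabla\mu$ with a fixed Gaussian function has zero Fourier transform. Thus $\nabla\mu=0$, which proves the claim.

Because $\int\Omega_1=\infty$, there is a continuous, compactly supported $F$ with $\int F=0$ and $F\ge C_2\mathbf 1_{\mathcal B}-\frac14\delta\Omega_1$. Choose $g_3\in\mathcal G$ with $|\Gamma_{g_3}-F|\le\Omega_2$, and put $g_*=g_1+C_1g_2+g_3$. By (24) and (26), wherever $\hat\theta$ has finite risk,
$$\Gamma_{g_*}\ge\tfrac14\delta\Omega_1+\Omega_2>0,\qquad\mathbf E_\theta\|g_*\|^2\lesssim\Omega_1+\Omega_2.$$
By (2), for a sufficiently small constant $t>0$, the estimator $\hat\theta+tg_*$ has strictly smaller risk at all such $\theta$. □

**REMARK 1.** For one series of order 1, 2, 3, 4 or 12, least squares is admissible precisely from $n=4$, 9, 15, 22 or 114 onward. For $k$ independent first-order series of common length $n\ge3$, it is admissible if and only if $k\le n-3$. Adding any one series of the form (1), however long, to two normal means makes it inadmissible.

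Part (ii) is not an artifact of infinite risk, since the risk of a series is finite at every $\theta$ when $n\ge2p+2$. To see this, let $X$ be the design matrix. The estimator depends only on $y/\|y\|$, which has a bounded density, so we may take $y$ uniform on $\{1\le\|y\|\le2\}$. For each unit vector $u$, the map $y\mapsto Xu$ has rank at least $n-p$. By compactness, $\mathbf P(\|Xu\|\le s)\lesssim s^{n-p}$ uniformly in $u$. An $s$-net of the unit sphere shows that the least singular value of $X$ is at most $s$ with probability $O(s^{n-2p+1})$, which gives the assertion. In particular, for $p=2$ and $n=6,7,8$, a two-dimensional estimator with finite risk can be strictly improved everywhere.

**REMARK 2.** The proof of (i) shows that an estimator whose risk never exceeds that of $\hat\theta$ equals $\hat\theta$ almost everywhere. Part (i) therefore remains true when the variances are unknown. We have proved (ii) only for known variances, and both parts only for zero initial values. Both proofs use arbitrarily explosive parameter values, and the theorem makes no claim about a parameter space restricted to stationary models. The estimator in (ii) serves to establish inadmissibility: its last correction is not explicit, and its gain may be very small.

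**REMARK 3.** Formula (3), the classical score identity, is the counterpart here of the differentiation of Girsanov's formula in Evans and Stark (1996). The derivative has to remain outside the expectation, because a change of drift also changes the stopping time. Their equation (3) omits this effect and does not hold for every stopping time. For example, let $T$ be the exit time of the unit ball and let $F(x)=x_1(\|x\|^2-1)$ near that ball. Then $\mathbf E[(B_T)_1F(B_T)]=0$, whereas $\mathbf E[T\,\partial_1F(B_T)]>0$. Nothing above depends on that equation.
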